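# A Depth–Size Law for Semi-supervised Community Detection under Small Edge Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised community detection usually runs in two stages. A model is trained on the existing network, and the label of a new node is then predicted from the stored model and the node's $L$-hop neighborhood. We ask how large the stored model must be.

We use a degree-corrected block model with a fixed number of communities, expected degrees that do not depend on the labels, a third-moment condition on the degree parameters, and a Kesten–Stigum ratio $\lambda$ bounded away from 1. We assume that the new node is not a hub, and that a fixed but arbitrarily small fraction of edges changes at random between training and prediction.

We prove that $B$ stored bits, computed by any procedure from the network and all true labels, are worth at most a constant times the labels of the $B$ nodes of largest expected degree. The bound has an additive remainder which, for bounded average degree, vanishes at depths below an explicit multiple of $\log n$. A simple classifier that knows the model parameters and those labels matches it.

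In the sparse stochastic block model, at such depths, beating random guessing by a small constant takes $\Theta(n\lambda^{-L})$ bits if $\lambda>1$ and $\Theta(n)$ bits if $\lambda<1$. The lower bound covers message-passing networks of any width without node attributes.

## 1 Introduction

A platform that sorts its users into communities cannot re-analyze its whole network whenever someone joins. It fits a model once, stores it, and classifies each newcomer from nearby links. Jiang & Ke (2023) formalized this prediction problem. There is a network on $n$ nodes with $K$ communities, the labels $Y_{\mathcal L}$ of a subset $\mathcal L$ are known, and the label of a new node is to be estimated.

Their method, AngleMin+, stores an estimated label for every existing node and reads one hop of the network. When the preliminary clustering is accurate enough, it is nearly as good as an oracle. They also report that graph neural networks (GNN; Kipf & Welling, 2017) do little better than guessing when there are no node attributes. A typical GNN stores a few weights and reads several hops. Their experiments leave open whether a better architecture or better training would close the gap, and more generally how much storage an extra hop can replace.

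Existing theory treats depth when the side information is *random*. Janson & Mossel (2004) show that the second eigenvalue governs reconstruction on trees from very noisy leaves. Kanade et al. (2016) and Cai et al. (2016) study local algorithms with randomly revealed labels. Baranwal (2026) finds a Kesten–Stigum dichotomy for the value of depth with node features. In these works the side information is independent across nodes and independent of the graph, given the labels. Trained weights have neither property. They are chosen after seeing the graph, and conditioning on them destroys the independence behind tree recursions.

Other work limits the resources of the classifier. Loukas (2020) proves worst-case bounds on depth and width for graph problems. Wu et al. (2021) show that local streaming algorithms with a bounded number of Lipschitz summary statistics cannot beat guessing in symmetric block models. Shen et al. (2026) construct clustering oracles for well-clusterable graphs whose memory times query time is about $n$, and show this is nearly optimal within a class of methods. To our knowledge, no matching bounds were known for arbitrarily trained local classifiers in a block model.

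We give such bounds, under the assumptions in the abstract. The oracle error exponent of Jiang & Ke has order $\beta^2\theta^*\|\theta\|_1$. Here $\beta$ measures the separation of communities, $\theta$ holds the degree parameters, and $\theta^*$ is that of the new node. We show that for classifiers with $L$ hops and $B$ bits, the total mass $\|\theta\|_1$ is replaced in the signal strength by

$$
M=\min\Big\{\|\theta\|_1,\ \lambda_+^{L-1}\big(\|\theta_{\mathcal L}\|_1+\|\theta\|_{(B)}\big)\Big\},\qquad \lambda_+=\max\{\lambda,1\},\tag{1}
$$

where $\|\theta\|_{(B)}$ is the sum of the $\min\{B,n\}$ largest entries of $\theta$. Thus a trained bit counts as one labeled hub, and a hop multiplies the labeled mass by $\lambda_+$.

The main contribution is the lower bound, Theorem 2. With equal degrees $d$, a neighborhood already meets one of $B$ stored nodes when $Bd^L\approx n$. The theorem shows that for $\lambda>1$ the true requirement is larger by a factor $(d/\lambda)^L$, however the bits are used.

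## 2 Semi-supervised prediction with a stored model

**2.1 The DCBM model and the Kesten–Stigum ratio.** We use the degree-corrected block model (DCBM) of Karrer & Newman (2011). The new node has index $n+1$, label $y^*=y_{n+1}$ and degree parameter $\theta^*=\theta_{n+1}>0$. The labels $y_1,\dots,y_{n+1}$ are i.i.d. from a distribution $\pi$ on $[K]$, with $K\ge2$ and $\pi_{\min}>0$. Write $y=(y_1,\dots,y_n)$. The vector $\theta=(\theta_1,\dots,\theta_n)$ is positive and non-random. Given the labels, edges appear independently with probabilities

$$
q_{ij}=\theta_i\theta_jP_{y_iy_j}\le1,\qquad 1\le i<j\le n+1 .
$$

Let $A$ be the network on $[n]$. The matrix $P$ is symmetric and nonnegative, and we assume $P\pi=\mathbf 1$. This says that a node's expected degree does not reveal its label. It implies $P_{ab}\le1/\pi_{\min}$.

Let $\|f\|_\pi^2=\sum_a\pi_af_a^2$. The stochastic matrix $Q=P\,\mathrm{diag}(\pi)$ is self-adjoint for this norm. Let $\beta\le1$ be its operator norm on $\{f:\sum_a\pi_af_a=0\}$, and put

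$$
d=\|\theta\|_2^2,\qquad \lambda=\beta^2d,\qquad N=\|\theta\|_1^2 .
$$

Neighborhoods grow at rate $d$, and $\lambda$ is the Kesten–Stigum ratio (Kesten & Stigum, 1966; Gulikers et al., 2018). Communities need not be assortative.

**2.2 Classifiers of depth $L$ and size $B$.** The *view* $V_t(j)$ consists of the root $j$ and all edges with an endpoint at distance at most $t-1$ from $j$. Node indices are visible, and $V_0(j)=j$. Views of existing nodes are taken in $A$ unless stated otherwise.

**Definition 1.** An $(L,B)$-classifier has two stages. Training maps a network $A^{\rm tr}$ and all labels $y$ to a string $W\in\{0,1\}^B$. Prediction outputs a function $\hat y$ of

$$
Z=\big(W,\ Y_{\mathcal L},\ V_L(n+1)\big).
$$

Both stages may use $(\theta,\theta^*,P,\pi)$, unlimited computation, and a shared independent random seed, which is regarded as part of $Z$. The set $\mathcal L\subset[n]$ is non-random and may be empty.

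We require the training network to differ slightly from $A$.

**Definition 2.** Let $\eta\in(0,1]$. We call $A^{\rm tr}$ an *$\eta$-perturbation* of $A$ if, given all labels and edges, its entries are independent, $A^{\rm tr}_e$ has a law $\nu_{e,A_e}$ that may also depend on $y$, and for every pair $e$,

$$
\nu_{e,1}\ge\eta\,\nu_{e,0}\qquad\text{or}\qquad \nu_{e,0}\ge\eta q_e\,\nu_{e,1}.\tag{2}
$$

**Example 1.** Each of the following is an $\eta$-perturbation.

- *Growth.* Each edge of $A$ arrived after training with probability $\eta$. The first inequality in (2) holds.
- *Dropout.* $A^{\rm tr}$ has edge probabilities $q_e/(1-\eta)$, and each of its edges is lost at prediction time with probability $\eta$. The second inequality holds.
- *An earlier snapshot.* $A^{\rm tr}$ is independent of $A$ given $y$. Here $\eta=1$.

**Remark 1:** Definition 1 covers every $L$-layer message-passing network whose trained weights and embeddings fit in $B$ bits. Messages may be arbitrarily long, and input features may be constant, random or one-hot. Degree normalization costs one more hop. Global pooling at prediction time is not covered. AngleMin+ is a $(1,O(n))$-classifier.

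We measure performance by $\mathrm{Risk}(\hat y)=\sum_a\mathbb P(\hat y\ne a\mid y^*=a)$, which equals $K-1$ for guessing, and by the $\chi^2$-information

$$
\mathcal I=\mathbb E\sum_a\frac{(\mathbb P(y^*=a\mid Z)-\pi_a)^2}{\pi_a}.
$$

By Lemma 1 in the appendix,

$$
\mathcal I\ \le\ K-1-\min_{\hat y}\mathrm{Risk}(\hat y)\ \le\ \sqrt{\mathcal I/\pi_{\min}}.\tag{3}
$$

**2.3 The hub classifier.** Store the labels of the $\lfloor B/\lceil\log_2K\rceil\rfloor$ nodes with the largest $\theta_i$, or all labels if they fit. Let $T$ be the union of these nodes and $\mathcal L$. Set $\ell=L$ if $\lambda>1$ and $\ell=1$ otherwise. Let $\psi$ be a $\pi$-centered eigenvector of $Q$ with eigenvalue $\pm\beta$ and $\|\psi\|_\pi=1$. Compute

$$
U=\sum_{j\in T:\ \mathrm{dist}(j,\,n+1)=\ell}\psi(y_j),
$$

and use the best decision rule based on $U$. This is the classical Kesten–Stigum statistic, restricted to $T$.

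## 3 Theoretical properties

We assume that for constants $C_0,c_0>0$,

$$
d\ge1,\qquad \|\theta\|_1\|\theta\|_3^3\le C_0d^2,\qquad \theta^*\|\theta\|_1\le C_0d,\qquad |\lambda-1|\ge c_0 .\tag{4}
$$

The second condition allows arbitrarily small $\theta_i$ and power-law tails with a finite third moment. The third says that the new node is not a hub. Both $d$ and $P$ may vary with $n$. Unless stated otherwise, constants $C$ depend only on $(\pi_{\min},C_0,c_0)$. With $M$ as in (1), define the signal strength and two remainders:

$$
S_n=\beta^2\theta^*M,\qquad \mathrm{err}_n=Ld\,\lambda_+^L\Big(\frac{d^L}{N}\Big)^{1/4},\qquad \mathrm{err}_n'=\ell d\Big(\frac{d^{2\ell}}{N}\Big)^{1/4}.
$$

**3.1 The accuracy of the hub classifier.**

**Theorem 1.** *Suppose (4) holds, $L\ge1$, and either $B=0$ or $B\ge\lceil\log_2K\rceil$. The hub classifier satisfies*

$$
\min\{\mathcal I,\ K-1-\mathrm{Risk}(\hat y)\}\ \ge\ \frac{S_n}{S_n+C}-C\,\mathrm{err}_n' .
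$$

**3.2 Comparison with a lower bound for all classifiers.** The hub classifier ignores the training network. Our main result says that using it gains at most a constant factor when $\eta$ is fixed.

**Theorem 2.** *Suppose (4) holds, $L\ge1$, and $A^{\rm tr}$ is an $\eta$-perturbation of $A$. Every $(L,B)$-classifier satisfies*

$$
\mathcal I\le C\Big(\frac{S_n}{\eta}+\mathrm{err}_n\Big),\qquad
\mathrm{Risk}(\hat y)\ge\frac12\exp\Big\{-C\Big(\frac{S_n}{\eta}+\mathrm{err}_n\Big)\Big\}-C\sqrt{\mathrm{err}_n}.
$$

For fixed $\eta$, the best achievable $\mathcal I$ therefore has order $\min\{1,S_n\}$, up to the remainders.

The difficulty is that $Bd^L$ can be far larger than $n$, so conditioning on $W$ can distort the law of every neighborhood. We never compare a whole neighborhood with a tree. We show instead that the edges at *one* typical node can be redrawn almost without affecting $W$. After some random labeled neighborhoods are revealed, the labels of the redrawn neighbors are nearly independent given their views. This gives a recursion in the depth, conditional on $W$, with growth rate $\lambda$ and a small additive error.

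**Corollary 1.** *Fix $\pi$, $P$, $d>1$, $\eta>0$ and $\delta\in(0,1)$, with $\beta>0$ and $\lambda\neq1$. Let $A^{\rm tr}$ be an $\eta$-perturbation, $\mathcal L=\emptyset$, $\theta^*\asymp n^{-1/2}$, and $\theta_i\propto i^{-\gamma}$ for a fixed $\gamma\in[0,1/3)$. Suppose*

$$
1\le L\le\frac{(1-\delta)\log n}{\log D_0},\qquad D_0=\begin{cases}\max\{d^2,d\lambda^4\},&\lambda>1,\\ d,&\lambda<1.\end{cases}
$$

*For every sufficiently small fixed $\alpha>0$, the least $B$ for which some $(L,B)$-classifier has $\mathrm{Risk}\le K-1-\alpha$ satisfies, as $n\to\infty$ and uniformly in $L$,*

$$
B\asymp n\,\lambda_+^{-L/(1-\gamma)} .
$$

**Corollary 2.** *Let $K=2$, let $\pi$ and $\eta$ be fixed, and suppose the conditions of Theorem 2 hold with $\mathrm{err}_n+\mathrm{err}_n'\to0$. Some $(L,B)$-classifier has $\mathrm{Risk}\to0$ if and only if $S_n\to\infty$.*

**Remark 2:** In the setting of Corollary 1, a GNN of bounded depth needs $\Omega(n)$ bits, the same order as AngleMin+. A GNN with $n^{1-c}$ bits needs depth $\Omega(\log n)$. This agrees with the failure that Jiang & Ke observe for constant and random features. It does not explain their results for features that already store order $n$ numbers.

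**Remark 3:** For $K\ge5$ there are models with $\lambda<1$ whose communities can be partly recovered in exponential time (Banks et al., 2016). By Corollary 1, no amount of training compresses that solution into $o(n)$ bits for a classifier that has depth $(1-\delta)\log_dn$ and tolerates a fixed perturbation.

**3.3 The role of the perturbation.** Theorem 2 is false without a perturbation, and its dependence on $\eta$ has the right order.

**Theorem 3.** *Let $K=2$, $\pi=(\frac12,\frac12)$, $P_{11}=P_{22}=1+\beta$, $P_{12}=1-\beta$, $\theta_i=\theta^*=\sqrt{d/n}$ and $\mathcal L=\emptyset$, with $d\ge1$ and $\beta\in(0,1)$ fixed. There is $c=c(d,\beta)>0$ with the following property. For every integer $D\ge2$, under the growth model with $0\le\eta\le1/D$, there are $b>0$ and $(3,\lceil bn\rceil)$-classifiers with $\liminf_n\mathcal I\ge cDb$.*

Here $\limsup S_n\le\lambda_+^3b$ and $\mathrm{err}_n\to0$. Taking $D=\lfloor1/\eta\rfloor$ shows that $1/\eta$ cannot be replaced by $o(1/\eta)$ in the bound on $\mathcal I$. Taking $\eta=0$ and $D$ large shows that no constant works without a perturbation.

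**Conclusion and discussions:** Under (4) and a fixed small perturbation, the single quantity (1) gives the joint value of labels, trained parameters and depth, up to constants and the stated remainders. Three questions remain open here. We do not treat $\lambda=1$. We do not treat depths at which the remainders fail to vanish. At $\eta=0$, Theorem 3 shows that training gains an unbounded factor, but we do not know whether it can change the exponential rate $\lambda^{-L}$.

## References

- Acharya, Canonne, Sun & Tyagi (2023). Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*.
- Banks, Moore, Neeman & Netrapalli (2016). Information-theoretic thresholds for community detection in sparse networks. *COLT*.
- Baranwal (2026). The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676.
- Barbour & Hall (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.
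- Cai, Liang & Rakhlin (2016). Inference via message passing on partially labeled stochastic block models. arXiv:1603.06923.
- Dietzfelbinger & Pagh (2008). Succinct data structures for retrieval and approximate membership. *ICALP*.
- Gulikers, Lelarge & Massoulié (2018). An impossibility result for reconstruction in the degree-corrected stochastic block model. *Ann. Appl. Probab.* 28.
- Janson & Mossel (2004). Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.* 32.
- Jiang & Ke (2023). Semi-supervised community detection via structural similarity metrics. *ICLR*. arXiv:2306.01089.
- Kanade, Mossel & Schramm (2016). Global and local information in clustering labeled block models. *IEEE Trans. Inform. Theory* 62.
- Karrer & Newman (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* 83.
- Kesten & Stigum (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37.
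- Kipf & Welling (2017). Semi-supervised classification with graph convolutional networks. *ICLR*.
- Loukas (2020). What graph neural networks cannot learn: depth vs width. *ICLR*.
- Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Norros & Reittu (2006). On a conditionally Poissonian graph process. *Adv. Appl. Probab.* 38.
- Raghavendra & Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Shen, Zhu, Peng & Huang (2026). Sublinear spectral clustering oracle with little memory. arXiv:2604.14981.
- Wu, Bateni, Linhares, de Almeida, Montanari, Norouzi-Fard & Tardos (2021). Streaming belief propagation for community detection. arXiv:2106.04805.

# Appendix

## A Preliminaries

Write $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance. We use these standard facts.

- $d_H$ is a metric that does not increase under Markov kernels. Also $\mathrm{TV}\le d_H$ and $d_H^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\}$.
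- If two joint laws share their first marginal, their squared Hellinger distance is the mean of that between their conditional laws.
- If $R_1,\dots,R_m$ are independent, then $\sum_iI(R_i;W)\le H(W)\le B\log2$.
- $\mathrm{TV}(\mathrm{Bern}(p),\mathrm{Poi}(p))\le p^2$, and $\mathrm{TV}(\mathrm{Bin}(r,p),\mathrm{Poi}(rp))\le p$ (Barbour & Hall, 1984).

For a probability vector $m$ on $[K]$, let $\phi(m)=\|m/\pi-\mathbf 1\|_\pi\le\pi_{\min}^{-1/2}$. For a discrete pair $(Y,Z)$ with $Y\in[K]$ of any marginal law, let

$$
\chi(Y;Z)^2=\mathbb E\,\phi\big(\mathbb P(Y=\cdot\mid Z)\big)^2 .
$$

Thus $\mathcal I=\chi(y^*;Z)^2$. We write $\chi(Y;Z\mid\mathcal G)$ for the same quantity under the conditional law given $\mathcal G$. It is a random variable.

**Lemma 1.** *(a) Replacing $Z$ by a function of $Z$ does not increase $\chi$. (b) $\chi$ is $C$-Lipschitz in the joint law with respect to $d_H$. (c) If $Y\sim\pi$, then (3) holds with $\mathcal I=\chi(Y;Z)^2$.*

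*Proof.* Part (a) is Jensen's inequality.

For (b), put $x(z)=(\sqrt{p(a,z)})_a$ and $g_a(x)=(x_a^2/|x|-\pi_a|x|)/\sqrt{\pi_a}$, with $g(0)=0$. Then $\chi^2=\sum_z|g(x(z))|^2$. The map $g$ is positively homogeneous of degree one and smooth away from $0$, so it is Lipschitz. Apply the triangle inequality in $\ell^2$.

For (c), let $f=\mathbb P(Y=\cdot\mid Z)/\pi-\mathbf 1$. The minimal risk is $K-1-\mathbb E\max_af_a$. Since $\pi_a(1+f_a)$ is a probability vector and $f$ is $\pi$-centered,

$$
\|f\|_\pi^2=\sum_a\pi_a(1+f_a)f_a\le\max_af_a\le\|f\|_\pi/\sqrt{\pi_{\min}} .
$$

Take expectations. ∎

**Lemma 2.** *If $0\le\delta_j\le2$ and $\sum_j\delta_j\le aB$ with $a\ge1$, then $\sum_j\theta_j\delta_j\le3a\|\theta\|_{(B)}$.*

*Proof.* The case $B=0$ is trivial. Otherwise the $B$ largest entries contribute at most $2\|\theta\|_{(B)}$, and every other entry has $\theta_j\le\|\theta\|_{(B)}/B$. ∎

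The next lemma describes one hop. It is a linearization in the spirit of Janson & Mossel (2004). The point is that the coefficient of $\sqrt s$ is exactly one.

**Lemma 3.** *Let $m_1,\dots,m_r$ be probability vectors and $0\le\kappa\le\pi_{\min}/2$. Let $Y\sim\pi$. Given $Y=a$, let $b_i\sim\mathrm{Bern}(\kappa(Pm_i)_a)$ independently. Put*

$$
s=\frac{\kappa\beta^2}{1-\kappa}\sum_i\phi(m_i)^2,\qquad F(z)=z+C_1\min\{z^2,1\}.
$$

*For a suitable $C_1=C_1(\pi_{\min})$, we have $\chi(Y;b)\le F(\sqrt s)$, and every estimate of $Y$ from $b$ has risk at least $\frac12e^{-4s/\pi_{\min}}$.*

*Proof.* Assume $\kappa>0$, the other case being trivial. Write $Pm_i=\mathbf 1+g_i$ with $g_i=Q(m_i/\pi-\mathbf 1)$. Then $g_i$ is $\pi$-centered and $\|g_i\|_\pi\le\beta\phi(m_i)$.

Since $\chi$ is bounded, we may assume $s\le1$ for the first claim. Let $\mathbb E_0$ refer to i.i.d. $\mathrm{Bern}(\kappa)$ variables, and let $\Lambda_a$ be the likelihood ratio of the law of $b$ given $Y=a$. Then

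$$
\mathbb E_0\Lambda_a\Lambda_{a'}=\prod_i\Big(1+\frac{\kappa}{1-\kappa}g_i(a)g_i(a')\Big)=1+\frac{\kappa}{1-\kappa}\sum_ig_i(a)g_i(a')+O(s^2).
$$

Put $\bar\Lambda=\sum_a\pi_a\Lambda_a$ and $\sigma^2=\sum_a\pi_a(\Lambda_a-\bar\Lambda)^2$. Because the $g_i$ are centered,

$$
\mathbb E_0(\bar\Lambda-1)^2\le Cs^2,\qquad \mathbb E_0\sigma^2\le s+Cs^2 .
$$

We have $\chi^2=\mathbb E_0[\sigma^2/\bar\Lambda]$, with $0/0=0$. Since $\sigma\le C\bar\Lambda$,

$$
\sigma/\sqrt{\bar\Lambda}\le\sigma+C\big(\sqrt{\bar\Lambda}-\bar\Lambda\big)_+\le\sigma+C|1-\bar\Lambda| .
$$

Taking $L^2$ norms gives $\chi\le\sqrt s+Cs$.

For the second claim, let $\delta_i$ be the squared Hellinger distance between the laws of $b_i$ under $Y=1$ and $Y=2$. Comparing each with $\mathrm{Bern}(\kappa)$ in $\chi^2$-divergence gives $\sum_i\delta_i\le2s/\pi_{\min}$. Both success probabilities are at most $1/2$. So the affinity $1-\delta_i/2$ is at least $1/2$, and hence at least $e^{-\delta_i}$. By Le Cam's inequality, the two error probabilities sum to at least half the squared product of the affinities. ∎

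## B Proof of Theorem 1

We first compare the labeled view with a Poisson tree, following the idea of Norros & Reittu (2006). The root has index $n+1$ and label $y^*$. A vertex at depth less than $\ell$, with index $i$ and label $a$, has independent $\mathrm{Poi}(\theta_i\theta_jQ_{ab})$ numbers of children with index $j\in[n]$ and label $b$. Let $\Theta$ be the sum of the degree parameters in the tree. Then $\mathbb E\Theta\le(\ell+1)\theta^*d^\ell$.

Expand the tree one vertex at a time. While the accumulated mass is at most 1, expanding a vertex with index $i$ creates a repeated index with probability at most $\theta_i+\min\{1,\theta_i^2d\}\le2\sqrt d\,\theta_i$. Adding $\mathbb P(\Theta>1)$, some index repeats with probability at most $3\sqrt d\,\mathbb E\Theta$.

Now fix a labeled tree with distinct indices. Let $I$ be its set of vertices at depth less than $\ell$, and $\theta(I)=\sum_{i\in I}\theta_i$. Let $p_0$ be the product of $\pi_{y_i}$ over its vertices and $q_e$ over its edges. Its probability as a Poisson tree is $p_0e^{-\theta(I)\|\theta\|_1}$. If $\sqrt d\,\Theta\le1/2$, its probability as the labeled view $V_\ell(n+1)$ is at least

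$$
p_0\Big(1-\frac{\Theta^2}{\pi_{\min}}\Big)_+\prod_{j\in[n]}\big(1-\theta_j\theta(I)\big)\ \ge\ p_0e^{-\theta(I)\|\theta\|_1}(1-Cd\Theta^2).
$$

The first bracket accounts for non-edges inside the tree. The product accounts for non-edges from $I$ to outside nodes, averaged over their labels using $P\pi=\mathbf 1$. So the ratio of the two probabilities is always at least $1-C\sqrt d\,\Theta$, and

$$
\mathrm{TV}\le C\sqrt d\,\mathbb E\Theta\le C\ell d^{\ell+3/2}/\sqrt N\le C(\mathrm{err}_n')^2 .\tag{5}
$$

We now work in the tree, assuming $S_n>0$. Let $Q\psi=\beta'\psi$ and $\mu=\|\theta_T\|_1$. By concavity of $B\mapsto\|\theta\|_{(B)}$, we have $\mu\ge(\|\theta_{\mathcal L}\|_1+\|\theta\|_{(B)})/C$.

For a vertex of type $(i,a)$, let $U_h(i,a)$ be the sum of $\psi(\text{label})$ over its generation-$h$ descendants with index in $T$. The compound Poisson formulas give, for $h\ge1$,

$$
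\mathbb EU_h(i,a)=\theta_i\psi(a)(\beta')^hd^{h-1}\mu,\qquad
\mathrm{Var}\,U_h(i,a)=\theta_i\sum_{j,b}\theta_jQ_{ab}\,\mathbb EU_{h-1}(j,b)^2 .
$$

Put $\sigma_h=\sum_{j,b}\theta_j\pi_b\mathbb EU_h(j,b)^2$. Then $\sigma_0=\mu$ and $\sigma_h=d\sigma_{h-1}+\|\theta\|_3^3\beta^{2h}d^{2h-2}\mu^2$. By (4),

$$
\frac{\sigma_{\ell-1}}{d^{\ell-1}}\le\mu+\frac{C_0\mu^2}{\|\theta\|_1}\sum_{h=1}^{\ell-1}\lambda^h\le\mu+\frac{C\mu^2\lambda^{\ell-1}}{\|\theta\|_1}.
$$

At the root, $z:=\mathbb E[U\psi(y^*)]=\theta^*(\beta')^\ell d^{\ell-1}\mu$ and $\mathbb EU^2=z^2+\theta^*\sigma_{\ell-1}$. Since $\lambda^{\ell-1}=\lambda_+^{L-1}$,

$$
\frac{\mathbb EU^2}{z^2}\le1+\frac1{\beta^2\theta^*\lambda_+^{L-1}\mu}+\frac C{\beta^2\theta^*\|\theta\|_1}\le1+\frac C{S_n}.
$$

Two applications of the Cauchy–Schwarz inequality give

$$
\chi(y^*;U)^2\ \ge\ \mathbb E\big(\mathbb E[\psi(y^*)\mid U]\big)^2\ \ge\ \frac{(\mathbb E[U\psi(y^*)])^2}{\mathbb EU^2}.\tag{6}
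$$

So $\chi(y^*;U)^2\ge S_n/(S_n+C)$ in the tree. The theorem follows from (5) and Lemma 1. ∎

## C Proof of Theorem 2

We condition on the random seed throughout. Put

$$
\tau=d(d^L/N)^{1/4},\qquad \omega=\frac{\|\theta_{\mathcal L}\|_1+\|\theta\|_{(B)}/\eta}{\|\theta\|_1},\qquad r=\lceil d^2/\tau\rceil,\qquad J=\lceil r/\tau\rceil .
$$

Thus $\mathrm{err}_n=L\lambda_+^L\tau$. The theorem is trivial if $\tau>1$, so assume $\tau\le1$. Then

$$
d^2/r\le\tau,\qquad r/J\le\tau,\qquad d^3/N\le\tau,\qquad (J+1)r\,d^L/N\le C\tau .\tag{7}
$$

**Revealed neighborhoods.** Let $v,u_1,u_2,\dots$ be i.i.d. nodes with law $w_j=\theta_j/\|\theta\|_1$, independent of everything else. Let $\xi_i$ be $V_{L-1}(u_i)$ together with the labels of all its nodes. For $k\ge0$ and $0\le t<L$, define

$$
\mathcal G_k=(W,Y_{\mathcal L},\xi_1,\dots,\xi_k),\qquad h_t(k)=H\big(y_v\mid V_t(v),\mathcal G_k\big).
$$

Each $h_t$ is non-increasing with values in $[0,\log K]$. By telescoping, some $k\in\{r,2r,\dots,Jr\}$ satisfies

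$$
\sum_{t<L}\Delta_t\le\frac{2L\log K}{J},\qquad \Delta_t:=h_t(k-r)-h_t(k+r).\tag{8}
$$

This is the pinning device of Montanari (2008) and Raghavendra & Tan (2012), applied to neighborhoods.

Fix this $k$ and write $\mathcal G=\mathcal G_k$. Call $u_{k+1},\dots,u_{k+r}$ the *pool*. Define

$$
m_{t,i}=\mathbb P\big(y_{u_{k+i}}=\cdot\mid V_t(u_{k+i}),\mathcal G\big),\qquad
\hat x_t^2=\frac1r\sum_{i=1}^r\phi(m_{t,i})^2,\qquad
x_t=\chi\big(y_v;V_t(v)\mid\mathcal G\big).
$$

Note that $x_t^2=\mathbb E[\hat x_t^2\mid\mathcal G]$.

**Simulated neighbors.** For $\vartheta>0$, let $\kappa(\vartheta)=\vartheta\|\theta\|_1/r$ if this is at most $\pi_{\min}/2$, and $\kappa(\vartheta)=0$ otherwise. For a label $a$, draw independent $b_i\sim\mathrm{Bern}(\kappa(\vartheta)P_{a,y_{u_{k+i}}})$. We call the multiset $\{u_{k+i}:b_i=1\}$ the *$(\vartheta,a)$-sample*.

Given $y$, compare it with a freshly drawn neighbor set of a node, existing or new, that has parameter $\vartheta$ and label $a$. We claim

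$$
\mathrm{TV}\le C\big(\vartheta^2d+\vartheta\|\theta\|_1/r\big).\tag{9}
$$

This is trivial if $\kappa(\vartheta)=0$. Otherwise consider the Poisson process on $[n]$ with intensities $\vartheta\theta_jP_{a,y_j}$. The sample is a binomial number of i.i.d. points with the same intensities, so it is within $C\vartheta\|\theta\|_1/r$ of this process. The neighbor set is within $C\vartheta^2d+C\vartheta^2$ of it, where the last term covers a self-loop. This proves (9).

We need three lemmas, whose proofs come at the end of the section. Write $A-j$ for $A$ with the edges at $j$ deleted, and $\partial j$ for the neighbor set of $j$.

**Lemma 4.** *Let $\partial'j$ be a fresh copy of $\partial j$, independent of $(A,W)$ given $y$. Let $\delta_j$ be the squared Hellinger distance between the laws of $(y,A-j,\partial j,W)$ and $(y,A-j,\partial'j,W)$. Then $\sum_j\delta_j\le4B/\eta$.*

**Lemma 5.** *Let $Y\sim\pi$ be independent of everything else. Let $\mathcal N_t$ be the multiset of depth-$t$ views, in $A-v$, of the neighbors of $v$. Let $\mathcal N_t'$ be the multiset of depth-$t$ views, in $A$, of the $(\theta_v,Y)$-sample. The laws of $(\mathcal G,v,y_v,\mathcal N_{L-1})$ and $(\mathcal G,v,Y,\mathcal N'_{L-1})$ have squared Hellinger distance at most $C(\omega+L\tau)$.*

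**Lemma 6.** *Fix $t<L$. (a) Consider the joint law of $\mathcal G$, the depth-$t$ views of the pool, and the labels of the pool. Replacing these labels by independent draws from $m_{t,1},\dots,m_{t,r}$ changes this law by at most $r\Delta_t$ in squared Hellinger distance. (b) $\mathbb E(\hat x_t-x_t)^2\le C(1/r+\Delta_t)$.*

**Step 1: a recursion conditional on $\mathcal G$.** Let $\varepsilon_*$ be the Hellinger distance between the two laws in Lemma 5, conditional on $\mathcal G$. Define $\varepsilon_t$ in the same way from Lemma 6(a), and let $\zeta_t^2=\mathbb E[(\hat x_t-x_t)^2\mid\mathcal G]$. Set

$$
\varepsilon=C_2\Big(\varepsilon_*+\max_{t<L}\big(\varepsilon_t+\sqrt d\,\zeta_t\big)+\sqrt\tau\Big)
$$

for a large constant $C_2$. Bounding the squared maximum by a sum and using (7) and (8),

$$
\mathbb E\varepsilon^2\le C(\omega+L\tau).\tag{10}
$$

We claim that, almost surely,

$$
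x_0\le\varepsilon,\qquad x_{t+1}\le\sqrt\lambda\,x_t+C_3\lambda x_t^2+\varepsilon\quad(0\le t\le L-2).\tag{11}
$$

Since $\chi(Y;v\mid\mathcal G)=0$, Lemma 1(b) gives $x_0\le C\varepsilon_*$.

Next, $V_{t+1}(v)$ is a function of $(v,\mathcal N_t)$. Also $\mathcal N_t$ and $\mathcal N_t'$ are the same function of $\mathcal N_{L-1}$ and $\mathcal N'_{L-1}$. By Lemma 1,

$$
x_{t+1}\le\chi(Y;v,\mathcal N_t'\mid\mathcal G)+C\varepsilon_*\le\chi\big(Y;\,v,(V_t(u_{k+i}),b_i)_{i\le r}\mid\mathcal G\big)+C\varepsilon_* .
$$

Now generate the $b_i$ from the replaced labels of Lemma 6(a). This costs a further $C\varepsilon_t$. Given $\mathcal G$, $v$ and the pool's views, we are then exactly in the setting of Lemma 3, with $\kappa=\kappa(\theta_v)$ and

$$
s\le\lambda_v(1+2\kappa)\hat x_t^2,\qquad \lambda_v:=\beta^2\theta_v\|\theta\|_1 .
$$

The function $F$ is increasing and Lipschitz, and $\hat x_t\le C$. Therefore

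$$
F(\sqrt s)\le\sqrt{\lambda_v}\,x_t+C_1\lambda_vx_t^2+C\sqrt{\lambda_v}\,\big(|\hat x_t-x_t|+\sqrt\kappa\big).
$$

The node $v$ is independent of $(\mathcal G,\hat x_t)$. By (4) and $\lambda\le d$,

$$
\mathbb E\lambda_v=\lambda,\qquad \mathbb E\lambda_v^2\le C_0\lambda^2,\qquad \mathbb E[\lambda_v\kappa(\theta_v)]\le C_0\lambda d/r\le C_0\tau .
$$

Taking $L^2$ norms conditional on $\mathcal G$ proves (11).

**Step 2: solving the recursion.** We show that

$$
x_{L-1}\le C\lambda_+^{(L-1)/2}\varepsilon.\tag{12}
$$

Let $a=\sqrt\lambda$ and $\sigma=\sum_{i\ge0}\min\{a,1/a\}^i$. By (4), $\sigma\le C$. Since $x_{L-1}\le C$, we may assume $\lambda_+^{(L-1)/2}\varepsilon\le1/(4C_3\sigma^2)$.

If $a<1$, then $x_t\le2\sigma\varepsilon$ implies

$$
x_{t+1}\le2a\sigma\varepsilon+4C_3\sigma^2\varepsilon^2+\varepsilon\le2a\sigma\varepsilon+2\varepsilon=2\sigma\varepsilon .
$$

If $a>1$, put $z_t=x_t/a^t$, so that $z_{t+1}\le z_t+C_3a^{t+1}z_t^2+a^{-t-1}\varepsilon$. If $z_0,\dots,z_t\le2\sigma\varepsilon$ and $t\le L-2$, summing gives

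$$
z_{t+1}\le\sigma\varepsilon+4C_3\sigma^3a^{L-1}\varepsilon^2\le2\sigma\varepsilon .
$$

In both cases (12) follows by induction. With (10) and Lemma 6(b), we obtain

$$
\mathbb E\hat x_{L-1}^2\le C\min\{1,\ \lambda_+^{L-1}(\omega+L\tau)\}.\tag{13}
$$

**Step 3: the new node.** The data $Z$ is a function of $\mathcal G$ and the depth-$(L-1)$ views, in $A$, of the new node's neighbors. The label $y^*$ is independent of $(y,A,W)$. Given $(y,y^*)$, the neighbor set is independent of $(A,W)$.

Replace the neighbor set by the $(\theta^*,y^*)$-sample. Reveal the pool's views and all the $b_i$, and replace the pool's labels as in Lemma 6(a). Revealing can only help the classifier. By (4) and (7)–(9), the two replacements cost at most $C\sqrt{L\tau}$ in Hellinger distance. They therefore change $\chi$ and the risk by at most $C\sqrt{L\tau}$.

Lemma 3 now applies conditionally, with $s\le2\beta^2\theta^*\|\theta\|_1\hat x_{L-1}^2$. Since $\beta^2\theta^*\|\theta\|_1\le C_0\lambda$, inequality (13) gives

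$$
\mathbb Es\le C(S_n/\eta+\mathrm{err}_n).
$$

Using $F(z)\le Cz$, we get $\mathcal I\le C\,\mathbb Es+CL\tau$. By Jensen's inequality, $\mathrm{Risk}\ge\frac12\exp(-4\mathbb Es/\pi_{\min})-C\sqrt{L\tau}$. As $L\tau\le\mathrm{err}_n$, the theorem follows. ∎

### C.1 Proof of Lemma 4

The first half of the argument is related to the average Hellinger bounds used in estimation under communication constraints (Acharya et al., 2023).

Let $p(\cdot\mid y,A)$ be the conditional law of $W$. Let $D_e$ be the squared Hellinger distance between its versions with $A_e=1$ and $A_e=0$. This does not depend on $A_e$.

Fix $(y,A)$. Set $\alpha_e=\eta A_e$ if the first inequality in (2) holds, and $\alpha_e=\eta q_e(1-A_e)$ otherwise. In either case $\nu_{e,A_e}\ge\alpha_e\nu_{e,1-A_e}$. So we may generate $A^{\rm tr}$ using independent switches $R_e\sim\mathrm{Bern}(\alpha_e)$, drawing $A^{\rm tr}_e$ from $\nu_{e,1-A_e}$ when $R_e=1$ and from the residual law otherwise.

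Given $R_e=1$, the law of $W$ is the one for the network with entry $e$ flipped. Hence $I(R_e;W)\ge\alpha_eD_e$, and summing gives $\sum_e\alpha_eD_e\le B$. The mean of $\alpha_e$ over $A_e$ is at least $\eta q_e(1-q_e)$. Therefore

$$
\sum_e\mathbb E\big[q_e(1-q_e)D_e\big]\le B/\eta.\tag{14}
$$

Let $\mathbb E_j$ and $\mathrm{Var}_j$ average over the edges at $j$, and write $p_z=p(z\mid y,A)$. Since $\sqrt{\mathbb E_jp_z}\ge\mathbb E_j\sqrt{p_z}$,

$$
\delta_j=\mathbb E\sum_z\big(\sqrt{p_z}-\sqrt{\mathbb E_jp_z}\big)^2\le2\,\mathbb E\sum_z\mathrm{Var}_j\sqrt{p_z}\le2\sum_{e\ni j}\mathbb E\big[q_e(1-q_e)D_e\big].
$$

The last step is the Efron–Stein inequality. Each pair has two endpoints, so (14) finishes the proof. ∎

### C.2 Proof of Lemma 5

Because $P\pi=\mathbf 1$, a given path $j_0,\dots,j_s$ is present with probability $\prod_i\theta_{j_{i-1}}\theta_{j_i}$. Summing over paths,

$$
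\mathbb P\big(\mathrm{dist}(u_1,v)\le L-1\big)\le\sum_{s=0}^{L-1}\frac{d^{s+1}}N\le\frac{Ld^L}N .
$$

Let $\rho_j$ be the probability that $j$ belongs to one of $\xi_1,\dots,\xi_{k+r}$. By (7),

$$
\sum_jw_j\rho_j\le CL\tau.\tag{15}
$$

A view that does not contain $j$ is the same in $A$ and $A-j$. We pass from the first law to the second in five steps, recording the squared Hellinger cost of each.

1. Compute $\xi_1,\dots,\xi_k$ in $A-v$. By (15), the cost is at most $CL\tau$.
2. Replace $\partial v$ by $\partial'v$. The tuple is a function of $(y,A-v,\partial v,W)$ and the independent nodes $v,u_1,\dots,u_k$. By Lemmas 2 and 4, the cost is at most $\sum_jw_j\delta_j\le C\omega$.
3. Replace $\partial'v$ by the $(\theta_v,y_v)$-sample. Given $(y,v)$, both are independent of $(A,W,u_1,\dots,u_k)$. We have $\mathbb E\theta_v^2\le C_0d^2/N$ and $\|\theta\|_1\mathbb E\theta_v=d$. By (9) and (7), the cost is at most $C\tau$.
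4. Compute all views in $A$ again. By (15), the cost is at most $CL\tau$.
5. Replace $y_v$ by $Y$, both as an entry of the tuple and in drawing the sample.

The laws before and after step 5 are images of the laws of $(\mathcal G_{k+r},v,y_v)$ and $(\mathcal G_{k+r},v,Y)$ under one Markov kernel. Write $\mathcal G_{k+r}=(W,\mathcal D)$. The cost of this step is then at most

$$
2\sum_jw_j\,\mathbb E\,d_H^2\big(\mathbb P(y_j\mid W,\mathcal D),\mathbb P(y_j\mid\mathcal D)\big)+2\sum_jw_j\,\mathbb E\,d_H^2\big(\mathbb P(y_j\mid\mathcal D),\pi\big).\tag{16}
$$

A value of $\mathcal D$ specifies the roots, some labels and some entries of $A$. Each specified entry has an endpoint whose label is specified. The likelihood therefore factorizes over the remaining labels, so $y_1,\dots,y_n$ are independent given $\mathcal D$. Hence $\sum_jI(y_j;W\mid\mathcal D)\le B$. By Lemma 2, the first sum in (16) is at most $C\omega$.

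In the second sum, the nodes of $\mathcal L$ contribute at most $C\omega$. For $j\notin\mathcal L$, compute $\mathcal D$ with node $j$ removed, using a dummy symbol whenever $u_i=j$. The result is independent of $y_j$, and it equals $\mathcal D$ except with probability $\rho_j$. So the law of $(y_j,\mathcal D)$ is within $2\rho_j$ in total variation of the product of its marginals. By (15), these nodes contribute at most $CL\tau$.

The triangle inequality over the five steps completes the proof. ∎

### C.3 Proof of Lemma 6

(a) The Kullback–Leibler divergence from the true law to the modified law equals

$$
r\,h_t(k)-H(\text{pool labels}\mid\text{pool views},\mathcal G).
$$

Expand the last entropy by the chain rule. In the $i$th term, condition further on all $\xi_{k+i'}$ with $i'\le r$ and $i'\ne i$. By exchangeability, that term is at least $h_t(k+r-1)\ge h_t(k+r)$. So the divergence is at most $r\Delta_t$.

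(b) Let $f(j)$ be $\phi$ applied to the posterior $\mathbb P(y_v=\cdot\mid V_t(v),\mathcal G_k)$, evaluated at the view $V_t(j)$. Define $f_-(j)$ in the same way with $\mathcal G_{k-r}$. Put

$$
z^2=\sum_jw_jf(j)^2,\qquad z_-^2=\sum_jw_jf_-(j)^2,\qquad \hat z^2=\frac1r\sum_{i=k-r+1}^kf_-(u_i)^2 .
$$

Given $(y,A,\mathcal G_k)$, the variable $\hat x_t^2$ is an average of $r$ i.i.d. bounded nonnegative terms with mean $z^2$. Its variance is thus at most $Cz^2/r$. Since $|\hat x_t-z|\le|\hat x_t^2-z^2|/z$ when $z>0$, we get $\mathbb E(\hat x_t-z)^2\le C/r$. In the same way, $\mathbb E(\hat z-z_-)^2\le C/r$.

By the triangle inequality and Pinsker's inequality,

$$
\mathbb E(z-z_-)^2\le\mathbb E\big(f(v)-f_-(v)\big)^2\le C\big(h_t(k-r)-h_t(k)\big)\le C\Delta_t .
$$

Hence $\mathbb E(\hat x_t-\hat z)^2\le C(1/r+\Delta_t)$.

Finally, $\hat z$ is a function of $\mathcal G$, and $x_t$ is the conditional $L^2$ norm of $\hat x_t$. So $(x_t-\hat z)^2\le\mathbb E[(\hat x_t-\hat z)^2\mid\mathcal G]$, which proves the claim. ∎

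## D Proof of Corollaries 1 and 2

For Corollary 1, since $\gamma<1/3$, we have $\|\theta\|_p^p\asymp n^{1-p/2}$ for $p=1,2,3$. So (4) holds and $N\asymp n$. The bound on $L$ makes both remainders $O(n^{-\delta/4}\log n)$. Also $\|\theta\|_{(B)}/\|\theta\|_1\asymp\min\{1,B/n\}^{1-\gamma}$, which gives

$$
S_n\asymp\min\{1,\ \lambda_+^L(B/n)^{1-\gamma}\}.
$$

If $\mathrm{Risk}\le K-1-\alpha$, then (3) and Theorem 2 give $\pi_{\min}\alpha^2\le CS_n/\eta+o(1)$. This is the lower bound on $B$.

Conversely, take $B=\lceil n\lambda_+^{-L/(1-\gamma)}\rceil$, which tends to infinity because $\lambda_+^L\le n^{1/4}$. Then $S_n$ is bounded below, and Theorem 1 gives the upper bound.

For Corollary 2, if $S_n\to\infty$, Theorem 1 with $K=2$ gives $\mathrm{Risk}\to0$. If $S_n$ is bounded along a subsequence, Theorem 2 keeps every risk away from zero along it. ∎

## E Proof of Theorem 3

The idea is to store labels at nodes whose *observed* degree is large. Their indices need not be stored, because the view identifies them.

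Let $p_D=e^{-d}d^D/D!$, $b=2e^dp_D$ and $B=\lceil bn\rceil$. Let $T$ be the set of nodes of degree exactly $D$ in $A^{\rm tr}$. The degrees of any two nodes in $A^{\rm tr}$ converge to independent $\mathrm{Poi}((1-\eta)d)$ variables. So $|T|/n$ converges in probability to $p_D(1-\eta)^De^{\eta d}\le b/2$.

We use a linear retrieval structure (Dietzfelbinger & Pagh, 2008). The seed consists of i.i.d. uniform vectors $\mathbf a_j\in\mathbb F_2^B$. With probability $1-o(1)$, we have $|T|<B$ and the vectors $(\mathbf a_j)_{j\in T}$ are linearly independent. In that case, use only $(\mathbf a_j,y_j)_{j\in T}$ to choose a nonzero $W$ with

$$
\langle\mathbf a_j,W\rangle=y_j\bmod2\qquad\text{for all }j\in T .
$$

Otherwise take a fixed nonzero $W$. For $j\notin T$, the bit $\langle\mathbf a_j,W\rangle$ is uniform given the networks and labels.

Let $E$ be the event that the new node has exactly one node at distance one and exactly one node $j$ at distance two, and that $j$ has degree $D$. This event is determined by $V_3(n+1)$. Set $U=(-1)^{\langle\mathbf a_j,W\rangle}$ on $E$ and $U=0$ otherwise.

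By the tree approximation (5) at depth 3, $\mathbb P(E)\to(de^{-d})^2p_{D-1}$. Given $E$, the mean of $(-1)^{y^*+y_j}$ tends to $\beta^2$. Also, $j\in T$ exactly when none of its $D$ edges is new. This has probability $(1-\eta)^D\ge1/4$, independently of the labels. Inequality (6) with $\psi(a)=(-1)^a$ now gives

$$
\liminf_n\mathcal I\ \ge\ \frac{\beta^4}{16}(de^{-d})^2p_{D-1}.
$$

Since $p_{D-1}=Dp_D/d=Db/(2de^d)$, the right side equals $cDb$ for a constant $c=c(d,\beta)>0$. ∎
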